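# Sharp Hölder exponents, at almost every tolerance, for the approximate solution sets of naturally quasi convex set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a set optimization problem on a convex body in $\mathbb R^m$ whose objective mapping is continuous, compact-valued and naturally quasi cone-convex. For almost every positive tolerance, a perturbation of size $t$ of the feasible set, the objective and the tolerance moves the approximate solution sets by $O(t^{1/m})$ in the Hausdorff distance. If the sums of the values with the ordering cone are polyhedra with normals in a fixed finite set, the exponent improves to $2/(m+1)$, up to a logarithmic factor. For $m\ge2$, both exponents are optimal even for Lipschitz, strictly naturally quasi convex objectives; the example for $1/m$ has image space $\mathbb R^{3m+1}$. This gives a sharp quantitative form of the convergence theorem of Han, Zhang and Huang for positive tolerances.

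**Keywords** Set optimization problem · Painlevé–Kuratowski convergence · Approximate solution · Natural quasi convexity · Hölder stability

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31

## 1 Introduction

The data of an optimization problem are seldom exact, so one wants to know how its solutions respond to perturbations. For vector problems, this question was studied through set convergence by Huang (2000), by Lucchetti and Miglierina (2004) under convexity, and by Crespi et al. (2009) under quasiconvexity. For set optimization, Gutiérrez et al. (2016) and Karuna and Lalitha (2019) obtained external and internal stability results.

Approximate solutions were treated by Han et al. (2020). Let the objective be continuous, compact-valued and strictly naturally quasi $C$-convex on a compact convex set $D$. Their Theorems 3.1 and 3.2 give the Painlevé–Kuratowski convergence of the weak approximate solution sets when uniformly bounded closed sets $D_n$ converge to $D$ and $\varepsilon_n\to\varepsilon_0>0$. Peng et al. (2024) obtained results of this kind for general ordering sets by means of recession cones. Peng et al. (2026) studied parametric problems ordered by improvement sets. Han (2026) constructed a gap function with an asymptotic error bound and proved stability results for approximate weak solutions.

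These convergence results are qualitative. Lipschitz estimates at a fixed positive tolerance are classical for convex scalar problems (Attouch and Wets 1993). For nonconvex scalar problems, Royset (2020, Proposition 2.2) gives a one-sided estimate in which the tolerance must be enlarged. We know of no two-sided rate for set optimization under natural quasi convexity.

Our first purpose is to prove such rates. No Hölder rate holds at every tolerance (Example 3.1). However, for almost every tolerance and without strictness, a perturbation of size $t$ moves the approximate solution sets by

- $O(t^{1/m})$ in general (Theorem 3.2);
- $O\big((t\log^{k+6}(1/t))^{2/(m+1)}\big)$ when the sets $F(x)+C$ are polyhedra described by $k$ fixed normals (Theorem 3.3).

The second class contains all continuous naturally quasi convex vector problems with a polyhedral cone. Its exponent does not depend on the number of objectives.

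Our second purpose is to show that, for $m\geq2$, both estimates are optimal up to logarithmic factors under the full hypotheses of Han et al. (Theorems 4.1 and 4.2). Thus set-valued problems can be less stable, by a power of $t$, than all vector problems with a polyhedral cone that satisfy the same hypotheses. The case $\varepsilon_0=0$ of their theorem is not considered here.

Section 2 collects definitions and lemmas, Sect. 3 proves the convergence theorems, and Sect. 4 shows that the exponents are sharp.

## 2 Preliminaries

Let $X=\mathbb R^m$ and $Y=\mathbb R^l$, with Euclidean norms. We write $B(x,r)$ for closed balls and $H$ for the Hausdorff distance. The letter $c$ denotes positive constants that may change from line to line. Let $C\subseteq Y$ be a closed convex pointed cone, fix $e\in\operatorname{int}C$, and put
$$C^*_e=\{\xi\in Y:\langle\xi,e\rangle=1,\ \langle\xi,z\rangle\ge0\text{ for all }z\in C\}.$$
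For $s\in\mathbb R$ and nonempty $A,A'\subseteq Y$, define
$$A\le^l_sA'\iff A'\subseteq A+C+se,\qquad A\ll^l_sA'\iff A'\subseteq A+\operatorname{int}C+se,$$
and write $\le^l$ for $\le^l_0$. We use three elementary facts.

- If $A\le^l_sA'\le^l_{s'}A''$, then $A\le^l_{s+s'}A''$.
- If $A'$ is compact and $A\ll^l_sA'$, then $A\le^l_{s'}A'$ for some $s'>s$.
- If $B(e,\kappa)\subseteq C$ with $\kappa>0$, then
$$H(A,A')<\kappa s\ \Longrightarrow\ A\le^l_{-s}A'.\tag{1}$$

For $D\subseteq X$ and $F:D\to2^Y$, consider the problem
$$\text{(SOP)}\qquad\min F(x)\quad\text{subject to}\quad x\in D.$$

**Definition 2.1** (Han et al. 2020) For $\varepsilon>0$, the *$l$-minimal approximate solution set* $E_l(\varepsilon,F,D)$ consists of those $x\in D$ such that, for every $y\in D$, $F(y)\le^l_\varepsilon F(x)$ implies $F(x)\le^l_\varepsilon F(y)$. The *weak* set $W_l(\varepsilon,F,D)$ is defined in the same way with $\ll^l_\varepsilon$.

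**Definition 2.2** (Han et al. 2020; see Tanaka 1994 for vector functions) The mapping $F$ is *naturally quasi $C$-convex* on a convex set $D$ if, for all $x_1,x_2\in D$ and $x\in[x_1,x_2]$, there is $\lambda\in[0,1]$ with
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(x)+C.$$
It is *strictly* so if $C$ can be replaced by $\operatorname{int}C$ whenever $x\ne x_1,x_2$.

In Sects. 2 and 3 we always assume:

**(A)** $D$ is compact and convex with nonempty interior, and $F$ is continuous and naturally quasi $C$-convex on $D$, with nonempty compact values.

Since the values are compact, continuity is the same as continuity with respect to $H$. If $F(y)\le^lF(z)$ and $q\in[y,z]$, then for a suitable $\lambda$,
$$F(z)\subseteq\lambda F(z)+(1-\lambda)F(y)+C\subseteq F(q)+C.\tag{2}$$

**Definition 2.3** The mapping $F$ has *finite type $k$* if there are $\xi_1,\dots,\xi_k\in C^*_e$ such that, for every $x\in D$,
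$$F(x)+C=\{z:\langle\xi_i,z\rangle\ge f_i(x),\ 1\le i\le k\},\qquad f_i(x):=\min_{z\in F(x)}\langle\xi_i,z\rangle .$$

If $C$ is polyhedral, this covers all single-valued mappings. It also covers all mappings $F(x)=f(x)+\alpha(x)Q$ with $Q$ a polytope and $\alpha\ge0$.

**Definition 2.4** Let $0<3t<\varepsilon$, $D'\subseteq X$, and let $F':D'\to2^Y$ have nonempty values. Points $x\in D$ and $x'\in D'$ are *$t$-close* if
$$\|x-x'\|\le t,\qquad F(x)\le^l_{-t}F'(x'),\qquad F'(x')\le^l_{-t}F(x).$$
The triple $(\varepsilon',F',D')$ is a *$t$-perturbation* if $|\varepsilon'-\varepsilon|\le t$ and every point of either feasible set is $t$-close to a point of the other. Put
$$\Omega(\varepsilon,t)=\sup H\big(S,W_l(\varepsilon,F,D)\big),$$
where $S$ ranges over the sets $E_l(\varepsilon',F',D')$ and $W_l(\varepsilon',F',D')$ of all $t$-perturbations.

The function $\Omega$ is nondecreasing in $t$. No convexity, closedness or continuity is required of the perturbed data.

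We use the gap function
$$g(x)=\sup\{s\in\mathbb R:F(y)\le^l_sF(x)\text{ for some }y\in D\},\qquad x\in D.$$
It is built from the scalarization of Hernández and Rodríguez-Marín (2007); compare Han (2026). Part (ii) below is the analogue of the scalar estimates in Royset (2020).

**Lemma 2.1** *Let $g'$ be the gap function of a $t$-perturbation $(\varepsilon',F',D')$.*

(i) *The function $g$ is finite and continuous, and $\min_Dg=0$. If $F(y)\le^l_sF(x)$, then $g(y)\le g(x)-s$.*

(ii) *If $x$ and $x'$ are $t$-close, then $|g(x)-g'(x')|\le2t$.*

(iii) *We have $W_l(\varepsilon,F,D)=\{g\le\varepsilon\}$ and*
$$\{g'<\varepsilon'\}\subseteq E_l(\varepsilon',F',D')\subseteq W_l(\varepsilon',F',D')\subseteq\{g'\le\varepsilon'\}.$$

*Proof* Fix $\xi\in C_e^*$ and put $\iota(A)=\inf_{z\in A}\langle\xi,z\rangle$. Then $A\le^l_sA'$ implies $\iota(A)+s\le\iota(A')$.

(i) Since $\iota\circ F$ is bounded, $g$ is finite, and taking $y=x$ gives $g\ge0$. The last assertion follows by adding the indices of the relations. Together with (1) it gives continuity. Letting $s\uparrow g(x)$ in it gives $\inf g=0$.

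(ii) If $F(y)\le^l_sF(x)$ and $y'$ is $t$-close to $y$, then $F'(y')\le^l_{s-2t}F'(x')$. Hence $g'(x')\ge g(x)-2t$. The other inequality is symmetric.

(iii) The numbers $\iota(F'(x'))$ are finite and $\varepsilon'>0$, so $\le^l_{\varepsilon'}$ never holds in both directions between values of $F'$. Thus $x'\in E_l(\varepsilon',F',D')$ exactly when no $y'\in D'$ satisfies $F'(y')\le^l_{\varepsilon'}F'(x')$. The same holds for $W_l$ and $\ll^l_{\varepsilon'}$. The inclusions follow, because $\le^l_s$ implies $\ll^l_{\varepsilon'}$ for $s>\varepsilon'$. They apply in particular to $(\varepsilon,F,D)$. Finally, $F(y)\ll^l_\varepsilon F(x)$ implies $g(x)>\varepsilon$, since $F(x)$ is compact. □

**Definition 2.5** A point $x\in D$ is *$(\delta,r)$-flat* for $u:D\to\mathbb R$ if $u\ge u(x)-\delta$ on $D\cap B(x,r)$.

**Lemma 2.2** *Let $0<3t<\varepsilon$ and $r>0$.*

(i) *If $g$ has no $(6t,r)$-flat point $x$ with $|g(x)-\varepsilon|\le3t$, then $\Omega(\varepsilon,t)\le r+t$.*

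(ii) *If $g$ has a $(t/3,r)$-flat point $x$ with $|g(x)-\varepsilon|\le t/3$, then $\Omega(\varepsilon,t)\ge r/2$. This bound is obtained by perturbing the tolerance alone.*

*Proof* (i) By hypothesis, every $x\in D$ with $g(x)\le\varepsilon+3t$ lies within distance $r$ of some $z\in D$ with $g(z)<\varepsilon-3t$. Let $S$ be as in Definition 2.4. By Lemma 2.1, each point of $S$ is $t$-close to such an $x$, and then $z\in W_l(\varepsilon,F,D)$. Conversely, let $x\in W_l(\varepsilon,F,D)$ and choose $z$ as above. A point $z'$ that is $t$-close to $z$ satisfies $g'(z')<\varepsilon-t\le\varepsilon'$, so $z'\in S$.

(ii) The point $x$ belongs to $W_l(\varepsilon+t,F,D)$, whereas $B(x,r)$ misses $W_l(\varepsilon-t,F,D)$. Now apply the triangle inequality for $H$. □

**Lemma 2.3** *Let $a>0$. There are $L\ge1$, $\bar r\in(0,1]$ and finitely many convex sets $U\subseteq D$ covering $\{g\ge a\}$ with the following property. For each $x\in U$ and $0<r\le\bar r$, there is a ball $B(q,r)\subseteq D\cap B(x,Lr)$ such that*
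$$F(q')\le^lF(z)\qquad\text{for all }q'\in B(q,r),\ z\in D\cap B(x,r).$$

*Proof* Let $g(x_0)\ge a$. Choose $y_0\in D$ and $s_0>0$ with $F(y_0)\le^l_{s_0}F(x_0)$. By (1), there is $\rho_0>0$ such that $F(y')\le^lF(z)$ for all $y'\in D\cap B(y_0,\rho_0)$ and $z\in D\cap B(x_0,2\rho_0)$. Choose a ball $B(y,\rho)\subseteq D\cap B(y_0,\rho_0)$ with $\rho>0$, and put $U=D\cap B(x_0,\rho_0)$.

For $x\in U$ and $r\le\rho/2$, set $s=2r/\rho$ and $q=(1-s)x+sy$. If $q'\in B(q,r)$ and $z\in D\cap B(x,r)$, then
$$q'=(1-s)z+sy',\qquad y'=y+\frac{q'-q+(1-s)(x-z)}s\in B(y,\rho).$$
Hence $q'\in D$, and (2) gives $F(q')\le^lF(z)$. Moreover, $\|q'-x\|\le(1+2\rho^{-1}\operatorname{diam}D)r$. The compactness of $\{g\ge a\}$ completes the proof. □

## 3 Painlevé–Kuratowski convergence and its rate

We begin with the qualitative statement. Since $W_l(\varepsilon,F,D)$ is closed, Hausdorff convergence to it implies Painlevé–Kuratowski convergence.

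**Theorem 3.1** *Assume* (A) *and let $\varepsilon>0$. Then $\Omega(\varepsilon,t)\to0$ as $t\downarrow0$ if and only if $\varepsilon$ is not a local minimum value of $g$ on $D$. This holds for all but countably many $\varepsilon$. It holds for every $\varepsilon>0$ if $F$ is strictly naturally quasi $C$-convex.*

*Proof* Necessity follows from Lemma 2.2(ii). Conversely, suppose that $\Omega(\varepsilon,t_n)>2r>0$ with $t_n\downarrow0$. For large $n$, Lemma 2.2(i) provides $(6t_n,r)$-flat points $x_n$ with $g(x_n)\to\varepsilon$. A cluster point $x$ satisfies $g(x)=\varepsilon$ and $g\ge\varepsilon$ on $D\cap B(x,r/2)$.

Each local minimum value is the minimum of $g$ on the intersection of $D$ with a ball of rational centre and radius. So there are only countably many such values.

In the strict case, let $g(x)>0$. There is $y\ne x$ with $F(y)\le^lF(x)$. As in (2), $F(q)\ll^l_0F(x)$ for every $q$ strictly between $x$ and $y$. Compactness of $F(x)$ and Lemma 2.1(i) give $g(q)<g(x)$, so $x$ is not a local minimizer. □

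Some tolerances must be excluded if one wants a Hölder rate.

**Example 3.1** Let $D=[-1,1]$, $C=\mathbb R_+$, $e=1$ and $F(x)=\{\operatorname{sign}(x)\exp(-1/|x|)\}$, with $F(0)=\{0\}$. This mapping is Lipschitz and strictly naturally quasi $C$-convex. For $\varepsilon=\exp(-1)$, the weak solution sets at $\varepsilon$ and $\varepsilon+t$ are $[-1,0]$ and $[-1,1/\log(1/t)]$. Hence $\Omega(\varepsilon,t)\ge1/\log(1/t)$.

**Theorem 3.2** *Assume* (A). *For almost every $\varepsilon>0$,*
$$\Omega(\varepsilon,t)=O(t^{1/m})\qquad(t\downarrow0).$$

*Proof* The function $V(s)=\operatorname{vol}\{x\in D:g(x)\le s\}$ is monotone, hence differentiable almost everywhere. Let $\varepsilon>0$ be a point of differentiability. Choose $M>0$ with $V(\varepsilon+3t)-V(\varepsilon-10t)\le Mt$ for small $t$. Apply Lemma 2.3 with $a=\varepsilon/2$, and define $r$ by $\operatorname{vol}B(0,r)=2Mt$.

Suppose that $t$ is small and that $x$ is $(6t,Lr)$-flat for $g$, with $|g(x)-\varepsilon|\le3t$. On the ball $B(q,r)$ of Lemma 2.3 we have
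$$\varepsilon-9t\le g\le g(x)\le\varepsilon+3t.$$
This gives $2Mt\le Mt$, a contradiction. By Lemma 2.2(i), $\Omega(\varepsilon,t)\le Lr+t$. □

The better exponent for mappings of finite type needs two lemmas. Put $\sigma=(m+1)/2$. The first lemma adapts the net on an outer sphere that Dudley (1974) used to approximate convex bodies.

**Lemma 3.1** *Let $u:D\to\mathbb R$ be quasiconvex, $\delta>0$ and $0<r\le1$. Any set of $(\delta,r)$-flat points of $u$ can be split into at most $cr^{-\sigma}$ classes, where $c$ depends only on $D$, with the following property. On the convex hull of each class, the oscillation of $u$ is at most $\delta$ and every point is $(\delta,r/4)$-flat.*

*Proof* Let $D\subseteq B(0,R)$. On the sphere of radius $R+2$ about $0$, choose a $\sqrt r$-net with at most $cr^{-(m-1)/2}$ points.

Let $x$ be flat. The convex set $K_x=\{z\in D:u(z)<u(x)-\delta\}$ misses $B(x,r)$. So there is a unit vector $\nu$ with $\langle z-x,\nu\rangle\le-r$ on $K_x$. Choose a net point $p$ within $\sqrt r$ of the point where the ray $x+\mathbb R_+\nu$ meets the sphere. Then $p-x=h\nu+\zeta$ with $h\ge1$, $\zeta\perp\nu$ and $\|\zeta\|\le\sqrt r$. Hence $\|p-x\|\le h+r/2$, and
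$$\|p-z\|\ge h+r\ge\|p-x\|+r/2\qquad(z\in K_x).\tag{3}$$

Classify $x$ by $p$ and by the integer $j$ with $jr/4\le\|p-x\|<(j+1)r/4$. There are at most $cr^{-\sigma}$ classes.

Let $V$ be the convex hull of a class, and let $M$ be the supremum of $u$ on that class. By quasiconvexity, $u\le M$ on $V$. If $z\in D\cap(V+B(0,r/4))$, then $\|p-z\|<(j+2)r/4$. By (3), $z\notin K_x$ for every $x$ in the class, so $u(z)\ge M-\delta$. Both assertions follow. □

The gap function need not be quasiconvex, so Lemma 3.1 cannot be applied to it. We apply that lemma to a weighted sum of the functions $f_i$ instead. The next proof shows that if one summand varies substantially across a class, then the sum is flat at a larger scale. Inequalities between vectors are componentwise.

**Lemma 3.2** *Let $m\ge2$, $L\ge1$ and $\bar r\in(0,1]$, and let $U\subseteq D$ be convex. Let $w:D\to\mathbb R^k$ be continuous, and suppose that*

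(a) *every nonnegative linear combination of $w_1,\dots,w_k$ is quasiconvex;*

(b) *for each $x\in U$ and $0<r\le\bar r$, there is $q\in D\cap B(x,Lr)$ with $w(q)\le w(z)$ for all $z\in D\cap B(x,r)$.*

*Let $\Phi(\delta,r)$ be the set of points of $U$ that are $(\delta,r)$-flat for $u=w_1+\dots+w_k$. For $\delta>0$ and $0<r\le\bar r$, the set $w(\Phi(\delta,r))$ is covered by finitely many $\|\cdot\|_\infty$-balls whose radii are at least $\delta$ and have sum at most*
$$c\,\delta\,r^{-\sigma}\big(1+\log(1/r)\big)^4 .$$
*Here $c$ depends only on $D$, $L$ and $\bar r$.*

*Proof* **Step 1.** For $0<\rho\le\bar r$ and every $i$,
$$x\in\Phi(\delta,L\rho),\ z\in D\cap B(x,\rho)\ \Longrightarrow\ w_i(z)\ge w_i(x)-\delta.\tag{4}$$
Indeed, take $q$ from (b). The components of $w(x)-w(q)$ are nonnegative with sum at most $\delta$, and $w(z)\ge w(q)$.

Now put $\Delta=\max\{1,\operatorname{diam}D\}$, $\ell=1+\log(1/r)$ and $c_1=8L^2\log(4L\Delta)+6$. Define
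$$N=(6c_1\ell)^{2/(m-1)},\qquad\Lambda=c_1N\ell,\qquad r_j=N^jr,\qquad\delta_j=(3\Lambda)^j\delta .$$
Then $\Lambda\le c\ell^3$ and $3\Lambda N^{-\sigma}=1/2$. Let $J$ be the largest index with $r_J\le\bar r$, and write $\Phi_j=\Phi(\delta_j,r_j)$. For $j<J$, split $\Phi_j$ into classes by Lemma 3.1.

**Step 2.** Let $j<J$, let $V\subseteq U$ be the convex hull of a class of $\Phi_j$, and put $A=\Lambda\delta_j$. We claim that for $x,x'\in V$ and any $i$,
$$w_i(x)-w_i(x')=A\ \text{ and }\ w_i\ge w_i(x)-2A\text{ on }[x',x]\quad\Longrightarrow\quad x\in\Phi_{j+1}.\tag{5}$$

Suppose that the hypotheses of (5) hold but $x\notin\Phi_{j+1}$. Then $u(z)<u(x)-3A$ for some $z\in D\cap B(x,Nr_j)$. By (b), there is $q\in D\cap B(x,LNr_j)$ with $u(q)<u(x)-3A$ and $w_i(q)\le w_i(x)$.

The function $v=u+w_i$ is quasiconvex. Since $u$ oscillates by at most $\delta_j\le A$ on $V$,
$$v(q)\le v(z)\qquad(z\in[x',x]).\tag{6}$$
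Put $\rho=r_j/(4L)$. Since $V\subseteq\Phi(\delta_j,L\rho)$, (4) gives
$$v(z)\le v(z')+2\delta_j\qquad(z\in V,\ z'\in D\cap B(z,\rho)).\tag{7}$$

Let $\tau=1/(4L^2N)$, $x_0=x'$ and $x_{s+1}=(1-\tau)x_s+\tau x$. The point $(1-\tau)x_s+\tau q$ lies within $\rho$ of $x_{s+1}$. By (6) and quasiconvexity, its $v$-value is at most $v(x_s)$. Hence (7) yields
$$v(x_{s+1})\le v(x_s)+2\delta_j .$$
For $n=\lceil\tau^{-1}\log(\Delta/\rho)\rceil$ we have $\|x_n-x\|\le\rho$. One more application of (7) gives
$$A-\delta_j\le v(x)-v(x')\le2(n+1)\delta_j .$$
But $2n+3\le8L^2N\log(4L\Delta/r)+5<\Lambda$. This contradiction proves (5).

**Step 3.** Split $\Phi_J$ into at most $cr_J^{-m}$ classes of diameter at most $r_J/L$. Since $r_J>\bar r/N$, their number is at most $c\ell r_J^{-\sigma}$. Choose a representative of every class at every level $0\le j\le J$.

Let $x\in\Phi_j$ have representative $x^*$. If $j=J$, then (4) gives $\|w(x)-w(x^*)\|_\infty\le\delta_J$. Suppose that $j<J$ and $\|w(x)-w(x^*)\|_\infty>\Lambda\delta_j$. Let $x'$ be the first point on the segment from $x$ to $x^*$ with $\|w(x')-w(x)\|_\infty=\Lambda\delta_j$. Choose a coordinate $i$ attaining this norm. By (5), whichever of $x,x'$ has the larger value of $w_i$ belongs to $\Phi_{j+1}$.

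Thus $w(x)$ lies within $\Lambda\delta_j$ of $w(x^*)$ or, if $j<J$, of a point of $w(\Phi_{j+1})$. Iterate this, noting that $\Lambda(\delta_0+\dots+\delta_j)\le\delta_{j+1}$. It follows that $w(\Phi_0)$ is covered by the balls of radius $\delta_{j+1}$ about the images of the level-$j$ representatives, $0\le j\le J$. The sum of their radii is at most
$$c\ell\sum_{j=0}^J\delta_{j+1}r_j^{-\sigma}=3c\ell\Lambda\,\delta r^{-\sigma}\sum_{j=0}^J2^{-j}.$$
Since $\Lambda\le c\ell^3$, the lemma follows. □

**Theorem 3.3** *Assume* (A), *and let $F$ have finite type $k$. For almost every $\varepsilon>0$,*
$$\Omega(\varepsilon,t)=O\Big(\big(t\log^{k+6}(1/t)\big)^{2/(m+1)}\Big)\qquad(t\downarrow0).$$

*Proof* By Theorem 3.2 we may assume that $m\ge2$. Let $f=(f_1,\dots,f_k)$ be as in Definition 2.3. This function is continuous, and $F(y)\le^l_sF(x)$ holds exactly when $f_i(y)+s\le f_i(x)$ for all $i$. Definition 2.2 gives $f(x)\le\lambda f(x_1)+(1-\lambda)f(x_2)$, with the same $\lambda$ in every coordinate. So all nonnegative combinations of the $f_i$ are quasiconvex.

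By Sion's (1958) theorem, maximum and minimum can be interchanged for a continuous quasiconcave–quasiconvex function on a product of compact convex sets. With $\mu$ ranging over the unit simplex of $\mathbb R^k$, we obtain
$$g(x)=\max_{y\in D}\min_\mu\langle\mu,f(x)-f(y)\rangle=\min_\mu\Big(\langle\mu,f(x)\rangle-\min_{y\in D}\langle\mu,f(y)\rangle\Big).$$
Choose a minimizer $\mu(x)$. Then
$$g(z)-g(x)\le\langle\mu(x),f(z)-f(x)\rangle\qquad(z\in D).\tag{8}$$

Fix $a>0$ and apply Lemma 2.3. For large $n$, put
$$t=2^{-n},\qquad r=(tn^{k+6})^{1/\sigma}.$$
Let $G_n$ be the set of $(6t,Lr)$-flat points of $g$ in $\{g\ge a\}$, and let $T_n=g(G_n)+[-3t,3t]$.

For $x\in G_n$, round each $\mu_i(x)$ up to the nearest $\nu_i\in\{t,2t,4t,\dots,1\}$. Then
$$\mu_i(x)\le\nu_i\le2\mu_i(x)+t.$$
Group the points of $G_n$ by the vector $\nu$ and by a set $U$ of Lemma 2.3 containing them. There are at most $cn^k$ groups.

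Fix a group and put $w_i=\nu_if_i$. Conditions (a) and (b) of Lemma 3.2 hold. Let $x$ be in the group, and let $q$ be given by Lemma 2.3. Then $f(q)\le f(x)$, and (8) gives
$$\langle\mu(x),f(x)-f(q)\rangle\le g(x)-g(q)\le6t .$$
Hence, for $z\in D\cap B(x,r)$,
$$\sum_i\big(w_i(x)-w_i(z)\big)\le\langle\nu,f(x)-f(q)\rangle\le c_2t,\qquad c_2=12+\sum_i\big(\max_Df_i-\min_Df_i\big).$$
So the group is contained in $\Phi(c_2t,r)$.

For two points $x,x'$ of the group, (8) also gives $|g(x)-g(x')|\le k\|w(x)-w(x')\|_\infty$. Therefore a ball of radius $\varrho\ge t$ from Lemma 3.2 accounts for a part of $T_n$ lying in an interval of length $(2k+6)\varrho$. Summing over balls and groups, the outer measure of $T_n$ is at most
$$cn^k\,t\,r^{-\sigma}n^4=cn^{-2}.$$

By the Borel–Cantelli lemma, almost every $\varepsilon\ge2a$ lies in only finitely many $T_n$. For such $\varepsilon$, Lemma 2.2(i) gives $\Omega(\varepsilon,2^{-n})\le Lr+2^{-n}$ for all large $n$. Monotonicity in $t$ extends the estimate to all small $t$. Taking $a=1,1/2,1/3,\dots$ completes the proof. □

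We now return to the setting of Han et al. (2020), where the objective is fixed.

**Corollary 3.1** *Assume* (A), *with $F$ defined on $X$ and continuous at each point of $D$. Let the nonempty sets $D_n$ be uniformly bounded and converge to $D$ in the Painlevé–Kuratowski sense, and let $0<\varepsilon_n\to\varepsilon_0>0$. Let $S_n$ be either $E_l(\varepsilon_n,F,D_n)$ or $W_l(\varepsilon_n,F,D_n)$, and put $h_n=H(S_n,W_l(\varepsilon_0,F,D))$.*

(i) *We have $h_n\to0$ for all but countably many $\varepsilon_0$, and for every $\varepsilon_0$ if $F$ is strictly naturally quasi $C$-convex on $D$.*

(ii) *Suppose that $F$ is Lipschitz near $D$ with respect to $H$, and that $|\varepsilon_n-\varepsilon_0|+H(D_n,D)<t_n\to0$. For almost every $\varepsilon_0$, we have $h_n=O(t_n^{1/m})$, and also $h_n=O\big((t_n\log^{k+6}(1/t_n))^{2/(m+1)}\big)$ if $F$ has finite type $k$.*

*The exceptional sets do not depend on the sequences.*

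*Proof* Uniform boundedness gives $H(D_n,D)\to0$. By (1), continuity and the compactness of $D$, the triple $(\varepsilon_n,F,D_n)$ is eventually a $t_n'$-perturbation with $t_n'\to0$. In case (ii) one can take $t_n'=ct_n$. Apply Theorems 3.1–3.3. □

**Remark 3.1** The condition $\operatorname{int}D\neq\emptyset$ enters only through Lemma 2.3, so Theorem 3.1 does not need it. If $1\le\dim D<m$, one can work in the affine hull of $D$, and the rates hold with $\dim D$ in place of $m$.

## 4 Sharpness of the exponents

In this section $m\ge2$ and $D=[0,1]^m$. Write $x=(y,h)\in\mathbb R^{m-1}\times\mathbb R$ and
$$b(x)=h+\|y\|^2 .$$
The function $b$ is $2\sqrt m$-Lipschitz on $D$. Fix a smooth $\chi:\mathbb R^{m-1}\to[0,1]$ that equals $1$ on $B(0,1/2)$ and has compact support in the open unit ball.

The index $n$ runs over the integers $n\ge n_0$, where $n_0$ is large in terms of $m$ and $\chi$. Put $r_n=2^{-n}$ and $\rho_n=1/(4n^2)$. Let $Z_n\subseteq\mathbb R^{m-1}$ be the open ball with centre $a_n=(1/n,\dots,1/n)$ and radius $\rho_n$. These balls are disjoint subsets of $[0,1]^{m-1}$, and
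$$1/(4n^2)\le\|y\|^2\le1/n\qquad(y\in Z_n).$$

**Lemma 4.1** *Let $d,d'\in(0,\rho_n/4]$ and $\delta=d'(4d/\rho_n)^{m-1}$. There is a finite set $P_n$ of points $p=(y_p,h_p)\in D$ with $\|y_p-a_n\|\le\rho_n/4$ such that*

(i) *distinct $p,p'\in P_n$ satisfy either $\|y_p-y_{p'}\|\ge d$, or $y_p=y_{p'}$ and $|b(p)-b(p')|\ge d'$;*

(ii) *every number in $[1/n,1]$ is within $\delta$ of $b(P_n)$.*

*Proof* Take a maximal $d$-separated set $\{y_0,\dots,y_{M-1}\}$ in $B(a_n,\rho_n/4)$. Comparing volumes gives $M\ge(\rho_n/(4d))^{m-1}$. For each integer $j$ with $jd'/M\in[1/n,1]$, take the point with $y=y_{j\bmod M}$ and $b=jd'/M$. □

**Theorem 4.1** *Let $m\ge2$, $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. There is a single-valued, Lipschitz, strictly naturally quasi $C$-convex mapping on $D=[0,1]^m$ such that, for every $\varepsilon\in(0,1)$ and all sufficiently small $t$,*
$$\Omega(\varepsilon,t)\ge c\,t^{2/(m+1)}\log^{-4}(1/t).$$

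*Proof* Choose $c_0\ge1$ with $c_0^2\ge\sup\|\nabla^2\chi\|$. Apply Lemma 4.1 with $d=2c_0\sqrt{r_n}$ and $d'=4r_n$. The resulting number $\delta$ is
$$\delta_n=c\,r_n^{(m+1)/2}n^{2(m-1)}\le r_n .$$
Let $\psi_n$ vanish outside $(-\delta_n,2r_n)$, equal $1$ at $0$, and be affine on $[-\delta_n,0]$ and on $[0,2r_n]$. Define
$$\beta(s,y)=s+\sum_n\sum_{p\in P_n}r_n\,\chi\Big(\frac{y-y_p}{c_0\sqrt{r_n}}\Big)\psi_n\big(s-b(p)\big).$$

The summands have disjoint supports, and the series converges uniformly. Each summand has slope at least $-1/2$ in $s$. In $y$, its gradient is uniformly bounded and its Hessian has norm at most $1$. Hence:

- $\beta$ is continuous, and Lipschitz in $y$ uniformly in $s$;
- $\beta(s',y)-\beta(s,y)\ge(s'-s)/2$ for $s'\ge s$;
- $y\mapsto\|y\|^2-\beta(s,y)$ is strongly convex.

Define $f(x)$ by $\beta(f(x),y)=b(x)$, and put $F(x)=\{f(x)\}$. The first two properties show that $f$ is well defined and Lipschitz on $D$.

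The number $f(x)-s$ has the sign of $b(x)-\beta(s,y)$. On every nondegenerate segment, the latter function is either strictly convex or affine and nonconstant. Taking $s=\max\{f(x_1),f(x_2)\}$ gives $f<s$ strictly between distinct points $x_1,x_2$. So $F$ is strictly naturally quasi $C$-convex, with $\lambda\in\{0,1\}$. Since $\beta(0,y)=0$, we have $\min_Df=f(0)=0$, and thus $g=f$.

Fix $\varepsilon\in(0,1)$. For large $n$, choose $p\in P_n$ with $|b(p)-\varepsilon|\le\delta_n$, and put $x=p+(0,r_n/2)\in D$. On $D\cap B(x,r_n/(4\sqrt m))$ we have
$$b(p)\le b\le b(p)+r_n,\qquad\beta(b(p)-\delta_n,y)=b(p)-\delta_n,\qquad\beta(b(p),y)=b(p)+r_n .$$
Thus $b(p)-\delta_n\le g\le b(p)$ there. Lemma 2.2(ii) gives $\Omega(\varepsilon,t)\ge cr_n$ whenever $6\delta_n\le t<\varepsilon/3$.

For small $t$, take the least $n$ with $6\delta_n\le t$. Then $t\le c\delta_n$ and $n\le c\log(1/t)$, which gives the stated bound. □

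The next construction uses infinitely many functions, each with a flat point near a conical tip. We arrange that they satisfy the inequality of natural quasi convexity with a common $\lambda$, and then encode them in one set-valued mapping.

**Theorem 4.2** *Let $m\ge2$ and $Y=\mathbb R^{3m+1}$. There are a closed convex pointed cone $C$, a point $e\in\operatorname{int}C$, and a Lipschitz, compact-valued, strictly naturally quasi $C$-convex mapping $F$ on $D=[0,1]^m$ such that, for every $\varepsilon\in(0,1)$ and all sufficiently small $t$,*
$$\Omega(\varepsilon,t)\ge c\,t^{1/m}\log^{-9}(1/t).$$

*Proof* **Step 1: a family of functions.** Put
$$R_n=n^{-7},\qquad K_n=n^9,\qquad\theta_n=R_n/\sqrt m .$$
Apply Lemma 4.1 with $d=d'=2r_n/\theta_n$, so that $\delta=\delta_n=c\,r_n^mn^{9m-2}$. Let $P=\bigcup_nP_n$. For $p\in P_n$, set $\varepsilon_p=b(p)-R_n-r_n$, and define on $D$
$$\begin{aligned}
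A_p(x)&=-K_n^{-1}\log\big(\exp(-K_n\varepsilon_p)+\exp(-K_nb(x))\big),\\
B_p(x)&=b(x)-R_n-r_n+\theta_n\|x-p\|,\\
G_n(x)&=b(x)-2R_n\,\chi\big((y-a_n)/\rho_n\big),\\
u_p&=\max\{A_p,B_p,G_n\}.
\end{aligned}$$

We have $0\le G_n\le u_p\le b$ on $D$. In particular, $u_p(0)=0$, and $u_p=b$ near every point with $y\notin Z_n$. Moreover, $u_p(p)=\varepsilon_p$. The functions $u_p$ have a common Lipschitz constant. Since $|u_p-b|\le2R_n$ and each $P_n$ is finite, the family $\mathcal U=\{b\}\cup\{u_p:p\in P\}$ is compact in the uniform norm.

Let $p\in P_n$ and $x\in D\cap B(p,r_n/(2\sqrt m))$. Then $y\in Z_n$ and $b(x)\ge\varepsilon_p+R_n$. Hence
$$u_p(x)\ge A_p(x)\ge\varepsilon_p-\exp(-n^2)\ge\varepsilon_p-\delta_n .$$
For $p'\in P_n\setminus\{p\}$ we have $\|x-p'\|\ge r_n/\theta_n$, so $u_{p'}(x)\ge B_{p'}(x)\ge\varepsilon_p$. For $p'\in P\setminus P_n$ we have $u_{p'}(x)=b(x)\ge\varepsilon_p$. Consequently,
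$$\inf_{p'\in P}u_{p'}(p)=\varepsilon_p,\qquad\inf_{p'\in P}u_{p'}\ge\varepsilon_p-\delta_n\ \text{ on }D\cap B\big(p,r_n/(2\sqrt m)\big).\tag{9}$$

**Step 2: a common $\lambda$.** Let $v$ be a convex combination of two members of $\mathcal U$. We claim that the restriction of $v$ to a nondegenerate segment in $D$ has no interior local maximum.

Suppose it has one at $x=(y,h)$. Let $(\eta,\eta')\in\mathbb R^{m-1}\times\mathbb R$ be a unit direction of the segment, and let dots denote derivatives at $x$ in this direction. Then
$$\dot b=\eta'+2\langle y,\eta\rangle,\qquad\ddot b=2\|\eta\|^2.$$
If $y$ lies in no $Z_n$, then $v=b$ near $x$. In that case $\dot b=0$ forces $\eta\neq0$ and $\ddot b>0$, a contradiction.

So let $y\in Z_n$. Every member of $\mathcal U$ has a smooth local minorant $\varphi$ that agrees with it at $x$ and is one of
$$A_p\ \ (p\in P_n),\qquad G_n,\qquad b+\text{an affine function with gradient norm at most }\theta_n .$$
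Each of these satisfies
$$\dot\varphi=\omega(\dot b+\vartheta),\qquad\ddot\varphi\ge\omega\big(\|\eta\|^2-K_n\dot b^2\big)\tag{10}$$
for some $\omega>0$ and $|\vartheta|\le cn^{-5}$. For $A_p=\Psi(b)$, this follows from $\Psi'>0$ and $\Psi''=-K_n\Psi'(1-\Psi')\ge-K_n\Psi'$. For $G_n$, it follows from $R_n/\rho_n=O(n^{-5})$ and $R_n/\rho_n^2=O(n^{-3})$. The third case is immediate.

The corresponding convex combination of the two minorants also has a local maximum at $x$. Its first derivative vanishes, so (10) gives $|\dot b|\le cn^{-5}$. Since $\|y\|\le1/2$,
$$1\le|\eta'|+\|\eta\|\le|\dot b|+2\|\eta\|,$$
and hence $\|\eta\|\ge1/4$. On the other hand, $K_n\dot b^2\le c/n<1/16$. By (10) the second derivative is positive, a contradiction. This proves the claim.

Now fix $x$ strictly between distinct points $x_1,x_2\in D$. By the claim and the compactness of $\mathcal U$, there is $\gamma>0$ such that
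$$\max\{v(x_1),v(x_2)\}\ge v(x)+\gamma$$
for every convex combination $v$ of two members of $\mathcal U$. Consider the compact intervals
$$I_u=\{\lambda\in[0,1]:\lambda u(x_1)+(1-\lambda)u(x_2)\ge u(x)+\gamma\},\qquad u\in\mathcal U.$$
By the minimax theorem for $2\times2$ matrices, any two of them meet. Hence they all have a common point $\lambda$, so that
$$\lambda u_p(x_1)+(1-\lambda)u_p(x_2)\ge u_p(x)+\gamma\qquad(p\in P).\tag{11}$$

**Step 3: the set-valued mapping.** There is a constant $c_3$ with
$$u_{p'}(p)-u_p(p)\le c_3\|p-p'\|\qquad(p,p'\in P).$$
If $p,p'\in P_n$, this follows from the common Lipschitz constant and $u_{p'}(p')-u_p(p)=b(p')-b(p)$. If $p\in P_n$ and $p'\notin P_n$, the left side is $R_n+r_n\le\rho_n/2\le\|p-p'\|$.

Identify the digits $0,\dots,7$ with the points of $\{0,1\}^3$. Fix a base-$8$ expansion $\sum_jd_j8^{-j}$ of each number in $[0,1]$, and send that number to $\sum_jd_j8^{-j/2}\in\mathbb R^3$. If two expansions first differ at place $j$, the numbers differ by at most $8^{1-j}$. Their images are at least $c\,8^{-j/2}$ apart, because $8^{-1/2}<1/2$. Applying this map to each coordinate and rescaling, we obtain points $\xi_p$ in a ball $\Gamma=B(0,M)\subseteq\mathbb R^{3m}$ such that
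$$u_{p'}(p)-u_p(p)\le\|\xi_p-\xi_{p'}\|^2\qquad(p,p'\in P).\tag{12}$$

Define
$$\phi(x,\zeta)=\sup_{p\in P}\big(u_p(x)+2\langle\xi_p,\zeta\rangle-\|\xi_p\|^2\big),\qquad F(x)=\{(\zeta,\phi(x,\zeta)):\zeta\in\Gamma\},$$
$$C=\{(\zeta,s)\in\mathbb R^{3m}\times\mathbb R:s\ge2M\|\zeta\|\},\qquad e=(0,1).$$
The mapping $F$ is Lipschitz and compact-valued. Since $\phi(x,\cdot)$ is $2M$-Lipschitz, a point $(\zeta,s)$ with $\zeta\in\Gamma$ lies in $F(x)+C$ exactly when $s\ge\phi(x,\zeta)$. Therefore
$$g(x)=\sup_{z\in D}\ \min_{\zeta\in\Gamma}\big(\phi(x,\zeta)-\phi(z,\zeta)\big).\tag{13}$$
By (11), for all $\zeta_1,\zeta_2\in\Gamma$,
$$\lambda\phi(x_1,\zeta_1)+(1-\lambda)\phi(x_2,\zeta_2)\ge\phi\big(x,\lambda\zeta_1+(1-\lambda)\zeta_2\big)+\gamma .$$
So $\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(x)+\operatorname{int}C$, and $F$ is strictly naturally quasi $C$-convex.

**Step 4: the lower bound.** Taking $z=0$ in (13) gives $g\ge\inf_pu_p$. By (12) and $u_p\ge0$,
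$$\phi(p,\xi_p)=\|\xi_p\|^2+\varepsilon_p,\qquad\phi(z,\xi_p)\ge\|\xi_p\|^2\quad(z\in D).$$
Hence $g(p)\le\varepsilon_p$. In view of (9), every $p\in P_n$ satisfies $g(p)=\varepsilon_p$ and is $(\delta_n,r_n/(2\sqrt m))$-flat for $g$.

Fix $\varepsilon\in(0,1)$. For large $n$, Lemma 4.1(ii) provides $p\in P_n$ with $|\varepsilon_p-\varepsilon|\le\delta_n$. By Lemma 2.2(ii), $\Omega(\varepsilon,t)\ge cr_n$ whenever $3\delta_n\le t<\varepsilon/3$. For small $t$, take the least $n$ with $3\delta_n\le t$. Then $t\le c\,r_n^mn^{9m}$ and $n\le c\log(1/t)$, which completes the proof. □

**Remark 4.1** Both examples extend to Lipschitz mappings on $X$ by composition with the projection onto $D$. Only the tolerance is perturbed, so the lower bounds occur within Theorem 3.2 of Han et al. (2020), with $D_n=D$. Since $1/m<2/(m+1)$ for $m\ge2$, the finite type assumption cannot be dropped from Theorem 3.3. We have not determined the optimal powers of the logarithm, or the optimal exponent for general set-valued mappings when $2\le l\le3m$.

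## References

Attouch H, Wets RJ-B (1993) Quantitative stability of variational systems: III. ε-approximate solutions. Math Program 61:197–214

Crespi GP, Papalia M, Rocca M (2009) Extended well-posedness of quasiconvex vector optimization problems. J Optim Theory Appl 141:285–297

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. J Approx Theory 10:227–236

Gutiérrez C, Miglierina E, Molho E, Novo V (2016) Convergence of solutions of a set optimization problem in the image space. J Optim Theory Appl 170:358–371

Han Y (2026) Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957

Han Y, Zhang K, Huang NJ (2020) The stability and extended well-posedness of the solution sets for set optimization problems via the Painlevé–Kuratowski convergence. Math Meth Oper Res 91:175–196

Hernández E, Rodríguez-Marín L (2007) Nonconvex scalarization in set optimization with set-valued maps. J Math Anal Appl 325:1–18

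Huang XX (2000) Stability in vector-valued and set-valued optimization. Math Meth Oper Res 52:185–193

Karuna, Lalitha CS (2019) External and internal stability in set optimization. Optimization 68:833–852

Lucchetti RE, Miglierina E (2004) Stability for convex vector optimization problems. Optimization 53:517–528

Peng ZY, Shao CY, Zeng Y, Xiao YB (2024) Painlevé–Kuratowski stability of approximate solution sets for perturbed set optimization problems under general ordering sets by recession cone. Taiwan J Math 28:611–636

Peng ZY, Zeng Y, Chuong TD, Yun S, Yang X (2026) Solution stability and well-posedness for classes of parametric set optimization problems. J Optim Theory Appl 208:17

Royset JO (2020) Stability and error analysis for optimization and generalized equations. SIAM J Optim 30:752–780 (arXiv:1903.08754)

Sion M (1958) On general minimax theorems. Pac J Math 8:171–176

Tanaka T (1994) Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions. J Optim Theory Appl 81:355–377
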